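# One-Bit Unbiased Compression by Jensen's Inequality: A Short Proof of the Exact Optimum and Its Equality Case

Claude

*Autonomous unpublished manuscript*

## Abstract

An unbiased one-bit code uses shared randomness and a single transmitted bit to produce an output whose mean is the input. Jiang, Gao and Cai (2026) showed that, for a source $P$ with mean $m$ and CDF $F$, the second moment of the output has infimum $m^2+\mathcal J(P)^2$, where

$$\mathcal J(P)=\int_{\mathbb R}\sqrt{F(r)(1-F(r))}\,dr .$$

We give a shorter and more elementary proof. The lower bound is Jensen's inequality for a tilted absolute value, integrated over the tilt. It treats all sources alike and needs no dual witness, rearrangement inequality, distributional transform, Stieltjes integration by parts, or truncation. Its equality case determines the optimal codes whenever $0<\mathcal J(P)<\infty$, including for sources with atoms or gaps. Consequently, an optimal code has a finite third absolute moment exactly when the source is bounded. We also recover the exact minimax theorem for the Gaussian location family.

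## 1 Introduction

Unbiased quantization lets a receiver average many short messages without accumulating a systematic error. Motivated by a lower bound of Kim (2026) for bit-constrained stochastic optimization, Jiang, Gao and Cai (2026) determined the exact cost of unbiasedness when each message is one bit. Write

$$\psi(u)=\sqrt{u(1-u)},\qquad \mathcal J(P)=\int_{\mathbb R}\psi(F(r))\,dr .$$

Their main theorem says that the optimal second moment is $m^2+\mathcal J(P)^2$. Their Gaussian minimax theorem rests on it.

The upper bound is a short computation for a code that compares the input with a random threshold. The difficulty is the converse, which must cover every randomized encoder. The original proof correlates the output with an unbounded function of the rank of the input. That function must be redefined at atoms, bounded against encoders by rearrangement, linked to $\mathcal J(P)$ by integration by parts, and truncated before expectations can be exchanged.

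We replace this by a comparison of two guessing problems. Any guess of the output that depends only on the seed can be averaged into a constant guess of the input. By unbiasedness and Jensen's inequality, the second guess is at least as good under every convex loss. Given the seed, the output has only two possible values, so we guess one of them. A one-parameter family of piecewise linear losses then gives the sharp bound.

**Contributions.**

1. **A short converse.** We prove the fixed-source theorem in full. The converse assumes only that the source has a mean (Theorem 1).
2. **Uniqueness without regularity.** The same inequality identifies all optimal codes, with no continuity or support assumption on $F$. This yields an exact formula for their third absolute moment (Theorem 2 and Corollary 3).
3. **The Gaussian consequence.** We deduce the minimax value, the uniqueness of the minimax code, and its infinite third absolute moment at the endpoint means (Theorem 4).

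**Scope.** We reprove Theorems 1, 3 and 4 of Jiang et al. (2026). The optimal values, the codes and the least favorable prior are theirs, and the simplification lies in the converse and the equality analysis. We do not revisit their finer tail asymptotics, finite-randomness codes or optimization bounds. Our proofs use only basic measure-theoretic probability.

## 2 Related Work and the Risk-Measure Precedent

**One-bit scalar coding.** Ben Basat, Mitzenmacher and Vargaftik (2021) bound the worst-case error of sending a number in $[0,1]$ with one bit and shared randomness. For the uniform source, Brady (2021) informally derived the optimal threshold density and the average variance $\pi^2/64-1/12$; we rely on the account of that derivation in Jiang et al. (2026). The latter paper contains the only earlier proof for general sources that we know of. Table 1 compares it with ours.

**Quantile losses and risk measures.** Our loss is a rescaling of the check loss of Koenker and Bassett (1978), which also underlies the minimization formula of Rockafellar and Uryasev (2002) for expected shortfall. In the language of risk theory, $\mathcal J$ is a distortion riskmetric with concave distortion $\psi$. Such functionals are known to be convex and monotone in convex order (Wang, Wang and Wei, 2020, Theorem 3). Writing them through mixtures of expected shortfalls is a standard device (Kusuoka, 2001; Acerbi, 2002).

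Our key inequality is an instance of this convexity, and we claim no novelty for these tools. What we add is the observation that they settle the coding problem, and that for a two-valued output the argument reduces to one explicit chain of inequalities. We prove that chain directly and invoke none of the cited results.

*Table 1: The two proofs of the converse and its equality case.*

| Task | Jiang et al. (2026), Appendices A–C | This paper |
|---|---|---|
| Cover all encoders | Dual witness and bathtub principle | Jensen's inequality |
| Produce $\mathcal J(P)$ | Stieltjes integration by parts for quantiles, with endpoint estimates | One elementary integral |
| Handle atoms | Distributional transform | No separate step |
| Justify integrability | Clipped witnesses, a second bathtub bound, and limits | $\min\{a,b\}\le\sqrt{ab}$ |
| Uniqueness applies to | Continuous, strictly increasing $F$ | Arbitrary $F$ |

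## 3 The Coding Problem and Its Fixed-Source Optimum

A *code* has a public seed $U$, independent of the input. The encoder computes a bit $M\in\{0,1\}$ from the input and $U$, and the decoder computes a real output $Y$ from $M$ and $U$. Both maps are measurable and may use independent private randomness. The code is *unbiased at* $x$ if its output on input $x$ is integrable with mean $x$.

For an input $X\sim P$, the risk of a code $\mathcal C$ is $V_P(\mathcal C)=\mathbb E Y^2$. Let $F$ be the right-continuous CDF of $P$, and let $I_P$ be the convex hull of its support.

For a source with mean $m$ and a probability density $h$, the *threshold code* $\mathcal C_h$ draws a public $R\sim h$ and, on input $x$, sets

$$M=\mathbf 1\{x\ge R\},\qquad Y=m+\frac{M-(1-F(R))}{h(R)} .$$

When $0<\mathcal J(P)<\infty$, put $h_P(r)=\psi(F(r))/\mathcal J(P)$.

**Theorem 1 (Fixed-source optimum).** *Let $P$ be a Borel probability distribution on $\mathbb R$ with finite mean $m$, and let $g$ be any everywhere positive density. Then*

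$$\inf_{\mathcal C\text{ unbiased on }\mathbb R}V_P(\mathcal C)=m^2+\mathcal J(P)^2 .$$

*More precisely:*

- *(a) Every code that is unbiased at $P$-almost every input has risk at least $m^2+\mathcal J(P)^2$. This includes the case $\mathcal J(P)=\infty$.*
- *(b) If $\mathcal J(P)=0$, then $P=\delta_m$, and $\mathcal C_g$ is unbiased on $\mathbb R$ with risk $m^2$.*
- *(c) If $0<\mathcal J(P)<\infty$, then $\mathcal C_{h_P}$ is unbiased on $I_P$ with risk $m^2+\mathcal J(P)^2$. In particular, it attains the infimum when $I_P=\mathbb R$.*
- *(d) If $0<\mathcal J(P)<\infty$ and $0<\eta<1$, then $\mathcal C_{(1-\eta)h_P+\eta g}$ is unbiased on $\mathbb R$ with risk at most $m^2+\mathcal J(P)^2/(1-\eta)$.*

The converse starts from the fact that $\mathbb E[Y-Z\mid X]=X-\mathbb EZ$ for every integrable function $Z$ of the seed. Hence

$$\mathbb E\,\ell(X-\mathbb EZ)\le\mathbb E\,\ell(Y-Z)$$

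for every convex loss $\ell$. We take $\ell(y)=\max\{sy,-y/s\}$ and let $Z$ be the decoder level with the smaller expected loss. After integration against $ds/(2s)$, the left side is at least $\mathcal J(P)$. The right side becomes $\mathbb E\sqrt{\operatorname{Var}(Y\mid U)}$, which is at most $\sqrt{\operatorname{Var}Y}$. Appendix A contains the complete proof.

**Interpretation of the functional.** For a law on two points, $\mathcal J$ equals the standard deviation. The converse therefore says that $\mathcal J(P)$ is at most the average of $\mathcal J$ over the conditional laws of the output given the seed.

Jensen's inequality is tight for our losses only when the input determines the sign of every nonzero error $Y-Z$. This forces the encoder to be a threshold.

**Theorem 2 (Uniqueness for general sources).** *Let $0<\mathcal J(P)<\infty$. Suppose that a code is unbiased at $P$-almost every input and has risk $m^2+\mathcal J(P)^2$. After a seed-dependent relabeling of the bit, the variable $\beta=\mathbb P(M=0\mid U)$ has the law of $F(R)$ with $R\sim h_P$, and almost surely*

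$$M=\mathbf 1\{F(X)>\beta\},\qquad Y=m+\mathcal J(P)\,\frac{M-(1-\beta)}{\psi(\beta)} .$$

*In particular, if $F$ is continuous and strictly increasing, the code agrees almost surely with $\mathcal C_{h_P}$ run with the threshold $R=F^{-1}(\beta)$, which is a function of the seed.*

The last assertion is the uniqueness theorem of Jiang et al. (2026). The general form shows that the infinite third moment they found in the Gaussian case occurs for every unbounded source.

**Corollary 3 (Third absolute moment).** *Every code as in Theorem 2 satisfies*

$$\mathbb E|Y-m|^3=\mathcal J(P)^2\int_{I_P}\bigl(F(r)^2+(1-F(r))^2\bigr)\,dr .$$

*This is finite if and only if $P$ has bounded support.*

Both statements are proved in Appendix B.

## 4 The Gaussian Minimax Value and Its Heavy Tail

Let $X\sim\mathcal N(\mu,\sigma^2)$ with $|\mu|\le c\sigma$, where $\sigma>0$ and $c\ge0$ are known. Following Jiang et al. (2026), set

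$$P_c^\star=\tfrac12\mathcal N(-c,1)+\tfrac12\mathcal N(c,1),\qquad \Lambda_c=\mathcal J(P_c^\star),\qquad \rho_c=h_{P_c^\star}.$$

Gaussian tail decay ensures that $\Lambda_c$ is finite.

**Theorem 4 (Gaussian minimax value).** *We have*

$$\inf_{\mathcal C\text{ unbiased on }\mathbb R}\ \sup_{|\mu|\le c\sigma}\mathbb E_\mu Y^2=\sigma^2\Lambda_c^2 .$$

*The value is attained by applying the code $\mathcal C_{\rho_c}$ for the source $P_c^\star$ to $X/\sigma$ and multiplying its output by $\sigma$. The risk of this code is largest at $\mu=\pm c\sigma$. Every minimax code agrees with it in the sense of Theorem 2, and has $\mathbb E_\mu|Y|^3=\infty$ at both endpoints.*

The lower bound is Theorem 1 for $P_c^\star$. For the upper bound, the second moment of the output on input $x$ increases with $|x|$, and $|X|$ increases stochastically with $|\mu|$. Appendix C gives the details.

## 5 Discussion

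Each assumption of the model has one role in the converse. Unbiasedness gives $\mathbb E[Y\mid X]=X$. Independence of the seed makes the averaged guess a constant. The one-bit constraint makes $\mathcal J$ of each conditional output law equal to its standard deviation. With longer messages the Jensen step still holds, but this last identity fails, so the argument does not determine the optimum for two or more bits.

## 6 Conclusion

The exact cost of unbiased one-bit compression follows from Jensen's inequality and one elementary integral. The same argument identifies the optimal codes and shows that their third absolute moment is infinite whenever the source is unbounded.

## Reproducibility Statement

All proofs appear in the appendices. The paper uses no numerical computation.

## AI Use Statement

An AI system produced the proofs and the text.

## References

- C. Acerbi (2002). Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking & Finance* 26(7), 1505–1518.
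- R. Ben Basat, M. Mitzenmacher and S. Vargaftik (2021). How to send a real number using a single bit (and some shared randomness). *ICALP 2021*, LIPIcs 198, 25:1–25:20.
- Brady (2021). Informal derivation of the optimal one-bit code for the uniform source, as reported in Section 2 of Jiang et al. (2026).
- T. Jiang, M. Gao and S. Cai (2026). Exact minimax one-bit unbiased compression: heavy-tail necessity and finite-randomness approximation. arXiv:2609.27860.
- M. Kim (2026). Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.
- R. Koenker and G. Bassett (1978). Regression quantiles. *Econometrica* 46(1), 33–50.
- S. Kusuoka (2001). On law invariant coherent risk measures. *Advances in Mathematical Economics* 3, 83–95.
- R. T. Rockafellar and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26(7), 1443–1471.
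- Q. Wang, R. Wang and Y. Wei (2020). Distortion riskmetrics on general spaces. *ASTIN Bulletin* 50(3), 827–851.

## Appendix A: Proof of the Fixed-Source Optimum

### A.1 The converse

We may assume $\mathbb EY^2<\infty$. Replace $Y$ by $\mathbb E[Y\mid U,M]=\mathbb E[Y\mid X,U,M]$. This preserves $\mathbb E[Y\mid X]=X$, and it strictly lowers the risk unless it leaves $Y$ unchanged almost surely. After relabeling the bit on some seeds,

$$Y=A+DM,$$

where $A$ and $D\ge0$ are functions of $U$. Put $\beta=\mathbb P(M=0\mid U)$. The standard deviation of $Y$ given $U$ is $S=D\psi(\beta)$, so

$$\mathbb EY^2=m^2+\operatorname{Var}\bigl(\mathbb E[Y\mid U]\bigr)+\mathbb ES^2\ \ge\ m^2+(\mathbb ES)^2. \tag{1}$$

It remains to show that $\mathcal J(P)\le\mathbb ES$.

For $s>0$, define

$$\ell_s(y)=\max\{sy,\,-y/s\},\qquad k_s(u)=\min\{s(1-u),\,u/s\}.$$

Given $U$, the expected value of $\ell_s(Y-A)$ is $Ds(1-\beta)$, and that of $\ell_s(Y-A-D)$ is $D\beta/s$. Let $Z_s\in\{A,A+D\}$ be the level with the smaller value, taking $A$ in a tie. Then $Z_s$ is a function of $U$, and

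$$\mathbb E\,\ell_s(Y-Z_s)=\mathbb E[Dk_s(\beta)]\le\mathbb ES<\infty,$$

because a minimum is at most a geometric mean. Since $\ell_s(y)\ge\min\{s,1/s\}\,|y|$, the variable $Z_s$ is integrable. With $z_s=\mathbb EZ_s$, we have

$$\boxed{\ \int_{\mathbb R}k_s(F(r))\,dr\ \le\ \mathbb E\,\ell_s(X-z_s)\ \le\ \mathbb E\,\ell_s(Y-Z_s)\ =\ \mathbb E[Dk_s(\beta)].\ } \tag{2}$$

The first inequality follows from the tail formula

$$\mathbb E\,\ell_s(X-z)=\int_{-\infty}^{z}\frac{F(r)}{s}\,dr+\int_z^\infty s\,(1-F(r))\,dr. \tag{3}$$

The second is Jensen's inequality: $\ell_s$ is convex, and $\mathbb E[Y-Z_s\mid X]=X-z_s$ because $U$ is independent of $X$.

Finally, for $0\le u\le1$,

$$\int_0^\infty k_s(u)\,\frac{ds}{s}=\int_0^\infty\min\Bigl\{1-u,\ \frac{u}{s^2}\Bigr\}\,ds=2\psi(u).$$

Indeed, both sides vanish at $u\in\{0,1\}$. Otherwise, split the integral at $s=\sqrt{u/(1-u)}$, and each piece equals $\psi(u)$.

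Integrate the two ends of (2) against $ds/s$. Tonelli's theorem gives $2\mathcal J(P)\le2\,\mathbb E[D\psi(\beta)]=2\,\mathbb ES$. Together with (1), this proves (a). ∎

### A.2 Achievability

This computation is that of Jiang et al. (2026), included for completeness. Average the identity $\int(\mathbf 1\{x\ge r\}-\mathbf 1\{x'>r\})\,dr=x-x'$ over $x'\sim P$. Since $\mathbb E|x-X|<\infty$, Fubini's theorem gives the absolutely convergent integral

$$\int_{\mathbb R}\bigl(\mathbf 1\{x\ge r\}-(1-F(r))\bigr)\,dr=x-m. \tag{4}$$

The mean output of $\mathcal C_h$ on input $x$ is $m$ plus the same integral restricted to $\{h>0\}$. Hence $\mathcal C_h$ is unbiased on $\mathbb R$ if $h$ is everywhere positive. For $x\in I_P$, the integrand in (4) vanishes outside the closure of $I_P$. On the interior of $I_P$ we have $0<F<1$, and so $h_P>0$. Hence $\mathcal C_{h_P}$ is unbiased on $I_P$.

Given $R=r$, where $r$ is not one of the countably many atoms of $P$, the bit has mean $1-F(r)$ and variance $\psi(F(r))^2$. Therefore

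$$V_P(\mathcal C_h)=m^2+\int_{\{h>0\}}\frac{\psi(F(r))^2}{h(r)}\,dr .$$

If $\mathcal J(P)=0$, the integral vanishes and $I_P$ has empty interior, which gives (b). Taking $h=h_P$ gives (c), and the bound $(1-\eta)h_P+\eta g\ge(1-\eta)h_P$ gives (d). The value of the infimum follows from (a), (b) and (d) by letting $\eta\downarrow0$. This completes the proof of Theorem 1. ∎

## Appendix B: The Equality Case and the Third Moment

### B.1 Proof of Theorem 2

We keep the notation of Appendix A.1 and write $J=\mathcal J(P)$.

**The decoder.** By optimality, the initial replacement leaves $Y$ unchanged, equality holds in (1), and $\mathbb ES=J$. Thus $\mathbb E[Y\mid U]=m$ and $S=J$ almost surely. It follows that $0<\beta<1$, that $D=J/\psi(\beta)>0$, and that $Y=m+D(M-(1-\beta))$.

**Equality in (2).** The two ends of (2) have the same finite integral against $ds/s$. So both inequalities in (2) are equalities for almost every $s$. Substitute $t=s^2/(1+s^2)$, and let $T\subset(0,1)$ be the corresponding set of full measure. Remove from $T$ the countably many $t$ for which $\{F=t\}$ has positive length.

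Since $u/s<s(1-u)$ exactly when $u<t$, we have

$$Z_s=A+D\,\mathbf 1\{\beta<t\}. \tag{5}$$

Write $z(t)$ for $z_s$. By (3) and the monotonicity of $F$, equality in the first inequality of (2) gives, for $t\in T$,

$$F(r)\le t\quad\text{for } r<z(t),\qquad F(r)\ge t\quad\text{for } r>z(t). \tag{6}$$

**The encoder.** Fix $t\in T$ and put $W=Y-Z_s$. The loss $\ell_s$ is a positive multiple of the absolute value plus a linear function. Equality in Jensen's inequality therefore means $\mathbb E|W|=\mathbb E\bigl|\mathbb E[W\mid X]\bigr|$. Equivalently, almost surely at least one of $\mathbb E[W_+\mid X]$ and $\mathbb E[W_-\mid X]$ vanishes.

Hence $X-z(t)=\mathbb E[W\mid X]<0$ almost surely on $\{W<0\}$. By (5) and (6), almost surely,

$$M=0\ \text{ and }\ \beta<t\quad\Longrightarrow\quad W=-D<0\quad\Longrightarrow\quad F(X)\le t .$$

Letting $t$ run through a countable dense subset of $T$ shows that $\{M=0\}\subset\{F(X)\le\beta\}$ up to a null set. Every CDF satisfies $\mathbb P(F(X)\le b)\le b$ for $b\in[0,1]$. By independence,

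$$\mathbb P(F(X)\le\beta)\le\mathbb E\beta=\mathbb P(M=0).$$

The two events therefore agree almost surely, so $M=\mathbf 1\{F(X)>\beta\}$.

**The law of $\beta$.** For $t<t'$ in $T$, equations (5) and (6) give

$$\mathbb E\bigl[D\,\mathbf 1\{t\le\beta<t'\}\bigr]=z(t')-z(t)=\operatorname{Leb}\{r:t\le F(r)<t'\}.$$

Both sides are finite, and $T$ is dense, so these intervals determine the two measures on $(0,1)$. Thus, for every Borel $f\ge0$,

$$\mathbb E[Df(\beta)]=\int_{\{0<F<1\}}f(F(r))\,dr. \tag{7}$$

Replacing $f$ by $f\psi/J$ gives $\mathbb Ef(\beta)=\int f(F(r))\,h_P(r)\,dr$, which is the asserted law.

If $F$ is continuous and strictly increasing, then $R=F^{-1}(\beta)$ has density $h_P$. Moreover, $D=1/h_P(R)$ and $M=\mathbf 1\{X\ge R\}$ almost surely. ∎

### B.2 Proof of Corollary 3

Given $U$, the variable $Y-m$ equals $D\beta$ with probability $1-\beta$, and $-D(1-\beta)$ with probability $\beta$. Since $D^2\beta(1-\beta)=J^2$,

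$$\mathbb E\bigl[|Y-m|^3\mid U\bigr]=J^2D\bigl(\beta^2+(1-\beta)^2\bigr).$$

Now apply (7), noting that $\{0<F<1\}$ and $I_P$ differ at most at their endpoints. The integrand $F^2+(1-F)^2$ lies in $[\tfrac12,1]$, so the integral is finite exactly when $I_P$ is bounded. ∎

## Appendix C: Proof of the Gaussian Minimax Value

Rescale so that $\sigma=1$. Write $F$ for the CDF of $P_c^\star$ and $\rho$ for $\rho_c$. The source $P_c^\star$ has mean zero, so Theorem 1 gives, for every code unbiased on $\mathbb R$,

$$\sup_{|\mu|\le c}\mathbb E_\mu Y^2\ \ge\ \tfrac12\bigl(\mathbb E_{-c}Y^2+\mathbb E_cY^2\bigr)=V_{P_c^\star}(\mathcal C)\ \ge\ \Lambda_c^2. \tag{8}$$

The code $\mathcal C_\rho$ is unbiased on $\mathbb R$, and its second moment on input $x$ is

$$v(x)=\int_{-\infty}^x\frac{F(r)^2}{\rho(r)}\,dr+\int_x^\infty\frac{(1-F(r))^2}{\rho(r)}\,dr .$$

The first integral is finite because $F^2/\rho=\Lambda_c^2\,\rho\,F/(1-F)$ and $F/(1-F)$ is bounded on $(-\infty,x]$. By symmetry, the second is finite and $v$ is even. Also $v'=(2F-1)/\rho\ge0$ on $[0,\infty)$.

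Let $\phi$ and $\overline\Phi$ be the standard normal density and survival function. Writing $v(X)=v(0)+\int_0^{|X|}v'$ gives

$$\mathbb E_\mu Y^2=v(0)+\int_0^\infty v'(x)\bigl[\overline\Phi(x-\mu)+\overline\Phi(x+\mu)\bigr]\,dx .$$

The bracket is even in $\mu$. Its derivative in $\mu$ is $\phi(x-\mu)-\phi(x+\mu)$, which is nonnegative for $x,\mu\ge0$. (The same density comparison drives the threshold-pairing argument of Jiang et al.) The risk on $[-c,c]$ is therefore largest at $\pm c$. The two endpoint risks are equal, and their average is $\Lambda_c^2$ by Theorem 1(c). This proves the minimax value.

Any minimax code gives equality throughout (8). By Theorem 2, it agrees with $\mathcal C_\rho$ almost surely under $P_c^\star$, and hence under each endpoint law. Corollary 3 shows that the average of the two endpoint third absolute moments is infinite. They are equal by the symmetry of $\mathcal C_\rho$, so both are infinite. ∎
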